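\documentclass[conference,twoside,10pt]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dn}{\partial_\nu}
\newcommand{\sinc}{\operatorname{sinc}}
\allowdisplaybreaks

\begin{document}
\title{\bf A Sharp Spectral Inequality on Rough Boundary Patches\\ and Modal Stabilization of Reaction--Diffusion Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boundary controllers based on modal decomposition are built from the normal derivatives of the Dirichlet eigenfunctions, and these functions can be linearly dependent. We show that boundary roughness makes them independent, with a bound of optimal order. Let $\Omega\subset\R^n$, $n\geq2$, be a bounded $\mathcal C^2$ domain. Let $\Gamma\subset\partial\Omega$ contain the graph of a $\mathcal C^\beta$ function, with $\beta>2$ not an integer, whose Taylor remainder has exact order $\beta$ at every point and scale. Such functions form an open dense subset of $\mathcal C^\beta$. We prove that every sum $w$ of eigenfunctions with eigenvalues at most $\Lambda$, where $\Lambda\geq1$, satisfies $\|w\|_{L^2(\Omega)}\leq e^{C\sqrt\Lambda}\|\dn w\|_{L^2(\Gamma)}$. This is the Lebeau--Robbiano inequality with a boundary observation and no additional time variable. The order $\sqrt\Lambda$ is optimal, and the inequality is false on analytic patches. If moreover $\partial\Omega$ is $\mathcal C^3$, a constant-coefficient reaction--diffusion system actuated on $\Gamma$ can be stabilized in $H^2$ at every rate $\sigma\geq1$, with overshoot $e^{C\sqrt\sigma}$, and steered to zero in any time, if and only if each mode satisfies Kalman's rank condition.
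\end{abstract}

\section{Introduction}

Reaction--diffusion systems describe heat transfer, chemical reactors, and the formation of patterns in living tissue. In these applications the domain has dimension two or three, the actuators occupy a part of its boundary, and often only some of the species can be actuated.

Modal decomposition stabilizes such a system by acting on finitely many slow modes. A Dirichlet input on $\Gamma\subset\partial\Omega$ reaches the eigenfunction $\varphi_i$ through its normal derivative $\dn\varphi_i$. Barbu \cite{Barbu} designed a feedback under the hypothesis that the normal derivatives of the unstable eigenfunctions are linearly independent on $\Gamma$. This fails on a ball as soon as two radial modes are unstable. Munteanu \cite{Munteanu} avoided the hypothesis by using one lifting per mode, and his design was extended to output feedback in \cite{LMP}. Ouchdiri, Belhadjoudja, Maghenem, Benjelloun and Saoud \cite{OBMBS} recently proved that Munteanu's controller yields $H^2$ stability, and hence max-norm convergence, in two and three dimensions. Quantitative modal designs are studied in \cite{XXZ}. The controllers in \cite{Munteanu,LMP,OBMBS} work around a Gram matrix that may be singular. They leave open when this matrix is invertible and how large its inverse is.

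For distributed control, the same question is answered by the spectral inequality of Lebeau and Robbiano \cite{LR,LZ,JL}. If $w$ is a sum of eigenfunctions with eigenvalues at most $\Lambda$, where $\Lambda\geq1$, and $\Omega_0\subset\Omega$ is open and nonempty, then
\begin{align}
\|w\|_{L^2(\Omega)}\leq e^{C\sqrt\Lambda}\|w\|_{L^2(\Omega_0)}. \label{LRineq}
\end{align}
This allows each mode to be controlled separately. In particular, a constant-coefficient system is null controllable exactly when every mode satisfies Kalman's condition \cite{ABDG,LiZ}.

The known boundary versions of \eqref{LRineq} observe a harmonic extension of $w$ along an additional time-like variable \cite{LR,AEWZ}, and they do not separate the modes. Boundary control of underactuated systems is accordingly much harder. On an interval, resonances between different modes can destroy controllability \cite{FGT}, and unequal diffusion coefficients can create a positive minimal time \cite{ABGT}. In higher dimensions, null controllability has been obtained on product domains \cite{BBGO} and for special couplings under a geometric control condition \cite{AL}; see \cite{Olive} for approximate controllability. The recent results on generic domains in \cite{PZ,Boulard} are qualitative and concern individual eigenfunctions.

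We prove that \eqref{LRineq} holds with $\|\dn w\|_{L^2(\Gamma)}$ on the right-hand side whenever $n\geq2$ and $\Gamma$ contains a patch that is $\mathcal C^\beta$ and uniformly no smoother, for some noninteger $\beta>2$. The condition is local and explicit. It holds for Weierstrass graphs, and for an open dense set of $\mathcal C^\beta$ graphs. On such a patch, Barbu's hypothesis is true for any number of modes. If $\partial\Omega$ is also $\mathcal C^3$, boundary control of systems obeys the same rank condition as distributed control, with no resonance condition and no minimal time.

Our approach is to study the whole sequence $m_j=\dn(-\Delta)^jw$. Classical unique continuation shows that one of its first $O(\sqrt\Lambda)$ terms is not too small. To transfer this information to $m_0$, we touch the sequence from above with a strongly log-concave barrier. Suppose that contact occurs at an index $J\geq1$. We apply Green's identity with test functions built from a Pad\'e-type approximation of $\sqrt{1-z}$. It shows that the boundary is too close to its Taylor polynomial at some point and scale, which contradicts roughness.

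Two earlier ideas lie behind this argument. That overdetermined boundary data force a boundary to be regular is the principle of free boundary theory \cite{KN}. Our condition on $\Gamma$ is modeled on the H\"older roughness used by Hairer and Pillai \cite{HP} in their version of Norris' lemma.

Section~\ref{sec2} collects the tools and Section~\ref{sec3} describes the control problem. The main results are proved in Section~\ref{sec4}, and their sharpness is discussed in Section~\ref{sec5}.

\textit{Notations.} We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and for operator norms, and $\dn$ for the outward normal derivative. For noninteger $\beta$, $\mathcal C^\beta$ is the usual H\"older space. The letters $C$ and $c$ denote positive constants that may change from line to line. We let $\sinc x:=\sin(x)/x$ and $\log_+:=\max(\log,0)$. The coefficient of $z^j$ in a power series $F$ is $[z^j]F$. On $\R^{n-1}$, the Fourier transform is normalized by $f(Y)=\int e^{\mathrm i\eta\cdot Y}\hat f(\eta)\,d\eta$.

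\section{Preliminaries}\label{sec2}

Throughout, $\Omega\subset\R^n$, $n\geq2$, is a bounded connected open set with $\mathcal C^2$ boundary, $\beta>2$ is not an integer, and $k:=\lfloor\beta\rfloor$. The four lemmas of this section are proved in the Appendix.

\subsection{The Dirichlet Laplacian}

Let $0<\lambda_1<\lambda_2\leq\cdots$ be the Dirichlet eigenvalues of $-\Delta$, with real orthonormal eigenfunctions $\varphi_i$. Let $E_\Lambda:=\mathrm{span}\{\varphi_i:\lambda_i\leq\Lambda\}$, and let $\Pi_\Lambda$ be the orthogonal projection on $E_\Lambda$. For $w\in E_\Lambda$ and $j\geq0$, we set
\[
W_j:=(-\Delta)^jw,\qquad m_j:=\dn W_j.
\]
Every $W_j$ vanishes on $\partial\Omega$. The following lemma is a consequence of known results.

\begin{lemma}\label{lem_mom}
Let $\Gamma_0\subset\partial\Omega$ be open and nonempty. There is $C_0\geq1$ such that, for $\Lambda\geq1$, $M:=C_0\sqrt\Lambda$, and $w\in E_\Lambda$ with $\|w\|=1$,
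\begin{align}
&\|W_j\|_{\mathcal C^{3/2}(\bar\Omega)}\leq e^MM^{2j}\quad\forall j\geq0, \label{upper}\\
&\max_{j\leq M}\ M^{-2j}\sup_{\Gamma_0}|m_j|\geq e^{-M}. \label{lower}
\end{align}
\end{lemma}

\subsection{Rough Patches}

Let $\mathcal B\subset\R^{n-1}$ be an open ball. We denote by $\mathcal P_{y_0}h$ the Taylor polynomial of degree $k$ of $h$ at $y_0$.

\begin{definition}
A function $h\in\mathcal C^\beta(\bar{\mathcal B})$ is \emph{$\beta$-rough} if there is $c>0$ such that
\begin{align}
\sup_{|y-y_0|<\ell}|h(y)-\mathcal P_{y_0}h(y)|\geq c\,\ell^\beta \label{rough}
\end{align}
for every ball $\{|y-y_0|<\ell\}\subset\mathcal B$. A \emph{$\beta$-rough patch} is an open subset of $\partial\Omega$ that is the graph of such a function in some Euclidean coordinates.
\end{definition}

The reverse of \eqref{rough} holds for every $\mathcal C^\beta$ function. It suffices to check \eqref{rough} for small $\ell$.

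\begin{lemma}\label{lem_rough}
The following properties hold.
\begin{itemize}
\item[(i)] The $\beta$-rough functions are open and dense in $\mathcal C^\beta(\bar{\mathcal B})$.
\item[(ii)] If $h_0\in\mathcal C^{k+1}(\bar{\mathcal B})$ and $\varepsilon\neq0$, then $h_0+\varepsilon\sum_{i\geq0}2^{-i\beta}\cos(2^iy_1)$ is $\beta$-rough.
\item[(iii)] Let $x_0$ range over a compact subset of a $\beta$-rough patch. Take Euclidean coordinates $(y,s)$ centered at $x_0$, with $s$ along the inner normal. There are $r_0,c,C$, independent of $x_0$, such that $\Omega$ is given by $s>\psi(y)$ in $\{|y|<r_0,\ |s|<r_0\}$, with $\|\psi\|_{\mathcal C^\beta}\leq C$, and $\psi$ satisfies \eqref{rough} for $y_0=0$ and $\ell\leq r_0$.
\end{itemize}
\end{lemma}

\subsection{A Pad\'e-Type Polynomial}

\begin{lemma}\label{lem_pade}
For every integer $J\geq1$, there is a polynomial $F$ of degree less than $3J/4$ such that
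\[
[z^j]\big(\sqrt{1-z}\,F(z)\big)=-\delta_{jJ}\quad\text{if }|j-J|\leq J/4.
\]
The moduli of its coefficients sum to at most $C^J$, where $C$ is an absolute constant.
\end{lemma}

\subsection{Test Functions}

We need band-limited functions that have Gaussian decay on a large ball and keep it under analytic Fourier multipliers. The construction is a variant of Ehrenpreis' cutoffs \cite[Sec.~8.4]{Hormander}.

Fix $K\geq2$, $\varrho\in(0,1)$, and an integer $N\geq1$. Let $\mathcal O:=\{\eta\in\R^{n-1}:1/K\leq|\eta|\leq K\}$, and let $\mathcal O^*$ be its $4n\varrho$-neighborhood in $\mathbb C^{n-1}$. A \emph{test function} is a function $f$ such that $\hat f$ is smooth and supported in $\mathcal O$. With $c_i:=\varrho^i(i!/N^i)^{1/2}$, we set
\[
|f|_q:=\max_{|\alpha'|\leq q}\ \sum_{|\alpha|\leq N}\frac{c_{|\alpha|}}{\alpha!}\,\|\partial^{\alpha+\alpha'}\hat f\|_{L^1}.
\]
Functions of $\eta$ act on $f$ as Fourier multipliers, and functions of $Y$ act by multiplication.

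\begin{lemma}\label{lem_test}
If $\varrho$ is small enough in terms of $n$ and $K$, the following hold with constants independent of $N$.
\begin{itemize}
\item[(i)] For $|Y|\leq N$,
\[
|f(Y)|\leq C|f|_q(1+|Y|)^{-q}e^{-\varrho^2|Y|^2/(4N)}.
\]
\item[(ii)] $|Y_if|_q\leq|f|_{q+1}$. If $a(\eta)$ is holomorphic on $\mathcal O^*$, then $|af|_q\leq C\sup_{\mathcal O^*}|a|\,|f|_q$.
\item[(iii)] Let $\gamma_N(Y):=\prod_{i=1}^{n-1}\sinc^N\!\big(Y_i/(nKN)\big)$. If $\hat\phi$ is smooth and supported in $\{2/K\leq|\eta|\leq K/2\}$, then $\phi\gamma_N$ is a test function and $|\phi\gamma_N|_q\leq C_{\phi,q}$.
\end{itemize}
\end{lemma}

\section{Problem Formulation}\label{sec3}

We consider the system
\[
\Sigma:\ \left\{
\begin{aligned}
&\partial_tu=D\Delta u+Gu&&\text{on }\Omega\times(0,+\infty),\\
&u=Bv&&\text{on }\partial\Omega\times(0,+\infty),\\
&u(\cdot,0)=u_o&&\text{on }\Omega.
\end{aligned}\right.
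\]
The state $u$ takes values in $\R^p$. The input $v$ takes values in $\R^{p'}$ and vanishes outside an open set $\Gamma\subset\partial\Omega$. The real matrices $D$, $G$, $B$ are constant, and $D+D^\top\geq2d_0I$ with $d_0>0$. The equation in \cite{OBMBS} is the case $p=1$, $\Gamma=\partial\Omega$.

Solutions are understood by transposition. That is, the modes $u_i:=\int_\Omega u\varphi_i$ satisfy
\begin{align}
\dot u_i=G_iu_i-DB\int_\Gamma v\,\dn\varphi_i,\qquad G_i:=G-\lambda_iD. \label{modes}
\end{align}
The modes with $\lambda_i\leq\Lambda$ can be given independent inputs exactly when the Gram matrix
\[
\mathsf B_\Lambda:=\Big(\int_\Gamma\dn\varphi_i\,\dn\varphi_l\Big)_{\lambda_i,\lambda_l\leq\Lambda}
\]
is invertible. Our first objective is to bound $\mathsf B_\Lambda^{-1}$. The second is to stabilize $\Sigma$ assuming only the Kalman condition
\begin{align}
\mathrm{rank}\,[DB,\ G_iDB,\ \ldots,\ G_i^{p-1}DB]=p\quad\forall i\geq1. \label{kalman}
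\end{align}

\subsection{The Controller}

Given a rate $\sigma\geq1$, let $\Lambda:=\max\{1,(2\sigma+\|G\|)/d_0\}$. Let $\mathcal A:=D\Delta+G$ with homogeneous Dirichlet conditions, and let $\mathcal A_\sigma$ be the restriction of $\mathcal A+2\sigma$ to $E_\Lambda^p$. Define $\mathcal T:E_\Lambda^p\to L^2(\Gamma)^{p'}$ by $\mathcal T\phi:=(DB)^\top\dn\phi$. Fix $\chi\in\mathcal C^2_c(\Gamma;[0,1])$ equal to $1$ on a rough patch. We apply Kleinman's Gramian construction \cite{Kleinman} to the slow modes:
\begin{align}
\mathcal Q&:=\int_0^{1/\Lambda}e^{-t\mathcal A_\sigma}\,\mathcal T^*\chi\mathcal T\,e^{-t\mathcal A_\sigma^*}\,dt,\notag\\
v&:=\chi\,\mathcal T\mathcal Q^{-1}\Pi_\Lambda u. \label{feedback}
\end{align}

\section{The Boundary Spectral Inequality}\label{sec4}

\begin{theorem}\label{thm_main}
Let $\Omega\subset\R^n$, $n\geq2$, be a bounded connected open set with $\mathcal C^2$ boundary. Assume that the open set $\Gamma\subset\partial\Omega$ contains a $\beta$-rough patch, for some noninteger $\beta>2$. Then there is $C>0$ such that
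\begin{align}
\|w\|\leq e^{C\sqrt\Lambda}\,\|\dn w\|_{L^2(\Gamma)}\quad\forall\Lambda\geq1,\ \forall w\in E_\Lambda. \label{main}
\end{align}
In particular, the functions $\dn\varphi_i$, $i\geq1$, are linearly independent on $\Gamma$, and $\|\mathsf B_\Lambda^{-1}\|\leq e^{2C\sqrt\Lambda}$.
\end{theorem}

\begin{theorem}\label{thm_ctrl}
Let the hypotheses of Theorem~\ref{thm_main} hold, and let $\partial\Omega$ be $\mathcal C^3$, so that $\beta>3$. Under \eqref{kalman}, there is $C\geq1$ with the following properties.
\begin{itemize}
\item[(i)] For every $\sigma\geq1$, the operator $\mathcal Q$ is invertible, and the feedback \eqref{feedback} gives, for all $t\geq0$,
\begin{align}
\|u(t)\|+\|v(t)\|_{L^2(\Gamma)}\leq e^{C\sqrt\sigma-\sigma t}\|u_o\|. \label{L2}
\end{align}
If $u_o\in H^2(\Omega)^p$ equals $Bv(0)$ on $\partial\Omega$, then
\begin{align}
\|u(t)\|_{H^2(\Omega)}\leq e^{C\sqrt\sigma-\sigma t}\|u_o\|_{H^2(\Omega)}. \label{H2}
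\end{align}
For $n\leq3$, the right-hand side of \eqref{H2} also bounds $\|u(t)\|_{L^\infty(\Omega)}$.
\item[(ii)] For every $T\in(0,1]$ and $u_o\in L^2(\Omega)^p$, there is an input with $\sup_t\|v(t)\|_{L^2(\Gamma)}\leq e^{C/T}\|u_o\|$ such that $u(T)=0$.
\end{itemize}
If \eqref{kalman} fails, then $\Sigma$ is not null controllable in any time, and it cannot be stabilized at every rate.
\end{theorem}

\subsection{Proof of Theorem \ref{thm_main}}

Choose a point $x_*$ of the rough patch and $r_*>0$ such that the patch contains $\{x\in\partial\Omega:|x-x_*|\leq2r_*\}$. We apply Lemma~\ref{lem_mom} with $\Gamma_0:=\{x\in\partial\Omega:|x-x_*|<r_*/10\}$ to a function $w\in E_\Lambda$ of norm one.

For a parameter $A\geq2$, we define the barrier by $b_0:=1$ and, for $j\geq1$,
\begin{align*}
\tau_j&:=A+A\log_+(4M/j)+A(e^{A/j}-1)\log M,\\
b_j&:=M^{2j}e^{2(\tau_1+\cdots+\tau_j)}.
\end{align*}
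The sequence $\tau_j$ is decreasing. For fixed $A$, the sum of its last term over $j\leq2M$ is $O(\log^2M)$. We choose $M_A\geq4$ so that this sum is at most $M$ whenever $M\geq M_A$, and we assume $M\geq M_A$. Since $\sum_{1\leq j\leq2M}\log(4M/j)\leq4M$, we have
\[
b_j\leq e^{14AM}M^{2j}\quad\text{for }j\leq2M.
\]

Let $\Phi(x):=20AM|x-x_*|^2/r_*^2$, and consider
\begin{align}
|m_j(x)|\,e^{-\Phi(x)}/b_j,\qquad j\geq0,\quad x\in\partial\Omega. \label{touch}
\end{align}
By \eqref{upper}, this is at most $e^{M-2Aj}$, so it attains its maximum at some pair $(J,x_0)$. If $j_0\leq M$ is given by \eqref{lower}, the maximum is at least
\[
e^{-M-AM/5}M^{2j_0}/b_{j_0}\geq e^{-15AM}.
\]
On the other hand, \eqref{touch} is at most $e^{M-2AM}M^{2j_0}/b_{j_0}$ if $j>2M$, and at most $e^{M-20AM}$ if $|x-x_*|\geq r_*$. Hence
\begin{align}
J\leq2M,\quad|x_0-x_*|<r_*,\quad|m_J(x_0)|\geq e^{-15AM}b_J. \label{contact}
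\end{align}

We claim that, for a suitable $A$, one has $J=0$ for all $M\geq M_A$ and all $w$. The theorem follows from this claim. Indeed, it gives $|m_0(x_0)|\geq e^{-15AM}$. By \eqref{upper}, $|m_0|$ stays above half this value within distance $ce^{-32AM}$ of $x_0$. This proves \eqref{main} for $M\geq M_A$. Smaller values of $\Lambda$ follow because the spaces $E_\Lambda$ are nested.

To prove the claim, take the coordinates of Lemma~\ref{lem_rough}(iii) at $x_0$. For $x=(y,\psi(y))$ and $Y=\xi y$, with $\xi>0$, we set
\[
\mu(y):=\frac{m_J(x)e^{-\Phi(x)}}{m_J(x_0)e^{-\Phi(x_0)}},\quad R_\xi(Y):=\xi^\beta(\psi-\mathcal P_0\psi)(y).
\]
Both functions are extended by zero for $|y|\geq r_0$. Then $|\mu|\leq1$, $\mu$ is continuous at $0$, $\mu(0)=1$, and $|R_\xi(Y)|\leq C|Y|^\beta$. The relevant frequency is
\[
\xi_*:=Me^{\tau_{J+1}+\sqrt A}\geq Me^A.
\]
The core of the proof is the following lemma.

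\begin{lemma}\label{lem_key}
Let $\hat\phi\in\mathcal C_c^\infty(\R^{n-1}\setminus\{0\})$. There are $C_\phi$ and $A_\phi$ such that, if $A\geq A_\phi$, $M\geq M_A$, and $J\geq1$, then
\begin{align}
\Big|\int\phi(Y)\mu(Y/\xi)\,dY\Big|&\leq C_\phi/\xi\quad\forall\xi\geq\xi_*, \label{key1}\\
\Big|\int\phi(Y)R_{\xi_*}(Y)\mu(Y/\xi_*)\,dY\Big|&\leq C_\phi\,e^{-\sqrt A}. \label{key2}
\end{align}
\end{lemma}

Assume the lemma, and suppose that the claim is false. Then there is a sequence of data with $A\to\infty$, $M\geq M_A$, and $J\geq1$. Along a subsequence, $\mu(\cdot/\xi_*)$ converges weakly-$*$ in $L^\infty$ to some $\mu_\infty$. By Arzel\`a--Ascoli, we may also assume that $R_{\xi_*}$ converges locally uniformly to some $R_\infty$. We have $|R_\infty(Y)|\leq C|Y|^\beta$, and roughness gives $\sup_{|Y|\leq1}|R_\infty|\geq c$.

By \eqref{key1}, the Fourier transform of $\mu_\infty$ is supported at the origin. Since $\mu_\infty$ is bounded, it is constant. To identify the constant, choose $\phi_0$ with $\int\phi_0=1$ and with $\hat\phi_0\in\mathcal C_c^\infty$ constant near the origin. Let $I(\xi):=\int\phi_0(Y)\mu(Y/\xi)\,dY$. For each member of the sequence, $I(\xi)\to\mu(0)=1$ as $\xi\to\infty$. Applying \eqref{key1} to $2^{n-1}\phi_0(2Y)-\phi_0(Y)$ gives $|I(2\xi)-I(\xi)|\leq C/\xi$ for $\xi\geq\xi_*$. Thus $I(\xi_*)=1+O(1/\xi_*)$, and $\mu_\infty=1$.

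Now \eqref{key2} gives $\int\phi R_\infty=0$ for every $\phi$ as in the lemma, so $R_\infty$ is a polynomial. Since $\beta$ is not an integer, a polynomial bounded by $C|Y|^\beta$ on all of $\R^{n-1}$ is zero. This contradiction proves the claim.

\subsection{Proof of \eqref{key1}}\label{secB}

In this subsection and the next, constants may depend on $\phi$ and on the geometry, but not on $A$, $\Lambda$, $w$, $J$, or $\xi$. We increase $A_\phi$ whenever needed. Recall that $\xi\geq Me^A$, so that $AM/\xi$ is small.

Choose $K$ so that $\hat\phi$ is supported in $\{2/K\leq|\eta|\leq K/2\}$. For $x=(y,\psi(y))$ and $Y=\xi y$, we have
\[
\Phi(x)-\Phi(x_0)=\vartheta\cdot Y+O(|Y|^2/\xi)
\]
for a vector $\vartheta$ with $|\vartheta|\leq CAM/\xi$. Define
\[
\kappa(\eta,z):=\sqrt{(\eta+\mathrm i\vartheta)\cdot(\eta+\mathrm i\vartheta)-z},
\]
where the dot product is bilinear. We fix $\varrho$ so small that Lemma~\ref{lem_test} applies and that, for $\eta\in\mathcal O^*$ and $|z|\leq\varrho$, the function $\kappa$ is holomorphic with $c\leq\mathrm{Re}\,\kappa\leq|\kappa|\leq C$. We take $N:=\lceil r\xi\rceil\leq2r\xi$, where $r\in(0,r_0)$ is chosen below.

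For $|Y|\leq r\xi$, let $\Psi(Y):=\xi\psi(y)$ and $P(Y):=\xi\mathcal P_0\psi(y)$. Since $\psi$ and $\nabla\psi$ vanish at $0$, the polynomial $P$ has coefficients $O(1/\xi)$, and
\begin{align}
\Psi=P+\xi^{1-\beta}R_\xi,\qquad|\Psi|+|P|\leq C|Y|^2/\xi. \label{Psi}
\end{align}
We also set $\omega_j:=\xi^{2(J-j)}b_j/b_J$ and
\[
\mu_j(Y):=\xi^{2(J-j)}\frac{m_j(x)}{m_J(x_0)}\,e^{-\vartheta\cdot Y}\sqrt{1+|\nabla\psi(y)|^2},
\]
with $\mu_j:=0$ for $|Y|>r\xi$. Note that $\omega_J=1$. The maximality of $(J,x_0)$ and the inequality $\xi\geq\xi_*$ give, respectively,
\begin{align}
|\mu_j(Y)|&\leq\omega_je^{C|Y|^2/\xi}&&\forall j\geq0, \label{mubound}\\
\omega_{j+1}&\leq e^{-2\sqrt A}\omega_j&&\forall j\geq J. \label{ratio}
\end{align}

The Gaussian in Lemma~\ref{lem_test}(i) is at most $e^{-\varrho^2|Y|^2/(8r\xi)}$. Finitely many factors $e^{C|\Psi|}$ and $e^{C|Y|^2/\xi}$ appear below, with constants $C$ independent of $r$. We fix $r$ so small that the square root of this Gaussian absorbs them.

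$\bullet$ \textit{Green's identity.} Let $f=\sum_{j\geq0}f_jz^j$ be a formal series of test functions such that
\[
\mathcal N(f):=\sum_{j\geq0}\omega_j\sum_{i\leq j}\varrho^{i-j}|f_i|_0<\infty.
\]
For $S\in\R$, let $V(S):=e^{-S\kappa}f=\sum_jV_j(\cdot,S)z^j$. Cauchy's estimate in $z$ and Lemma~\ref{lem_test}(ii) give, for fixed $l$ and $q$,
\begin{align}
|\partial_S^lV_j(\cdot,S)|_q\leq Ce^{C|S|}\sum_{i\leq j}\varrho^{i-j}|f_i|_q. \label{Vbound}
\end{align}
For $S\geq0$, the factor $e^{C|S|}$ can be replaced by $e^{-cS}$. The same bounds hold for $\nabla_YV_j$.

In the variables $(Y,S)=\xi(y,s)$, the functions $Z_j:=e^{-\vartheta\cdot Y}V_j$ satisfy $-\Delta Z_j=Z_{j-1}$, with $Z_{-1}:=0$. The functions $\tilde W_j:=\xi^{1+2(J-j)}W_j/m_J(x_0)$ satisfy $-\Delta\tilde W_j=\tilde W_{j+1}$. By \eqref{upper} and \eqref{contact},
\[
|\tilde W_j|+|\nabla\tilde W_j|\leq C\xi e^{16AM}\omega_j.
\]
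The vector field $\sum_j(Z_j\nabla\tilde W_j-\tilde W_j\nabla Z_j)$ therefore converges, and its divergence telescopes to zero.

We integrate over $\{|Y|<r\xi,\ \Psi(Y)<S<r\xi\}$. On the top we gain $e^{-c\xi}$ from \eqref{Vbound}, and on the side we gain $e^{-c\xi}$ from the Gaussian. These gains absorb the losses $C\xi^ne^{CAM}$, which include $e^{-\vartheta\cdot Y}$. On the bottom, $\tilde W_j=0$. We obtain
\begin{align}
\Big|\sum_{j\geq0}\int V_j(Y,\Psi(Y))\,\mu_j(Y)\,dY\Big|\leq e^{-c\xi}\mathcal N(f). \label{green}
\end{align}

$\bullet$ \textit{Expansion at $S=0$.} The following two quantities involve only the indices $j\geq J$:
\[
\langle f\rangle_q:=\sum_{j\geq J}\omega_j|f_j|_q,\qquad\mathcal L(f):=\sum_{j\geq J}\int f_j\mu_j\,dY.
\]
Let $q_0:=3k+n$. By \eqref{mubound} and Lemma~\ref{lem_test}(i), $|\mathcal L(f)|\leq C\langle f\rangle_{q_0}$. By \eqref{Psi}, the functions $\Psi^{k+1}$ and $\Psi^l-P^l$, $2\leq l\leq k$, are bounded by $C\xi^{-\beta}(1+|Y|)^{3k}$.

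Suppose that $\langle\partial_S^lV(S)\rangle_{q_0}\leq He^{C|S|}$ for $l\leq k+1$, and write $V^{(l)}:=\partial_S^lV(0)$. Taylor's formula then gives
\begin{align}
&\sum_{j\geq J}\int V_j(Y,\Psi)\mu_j\,dY=\sum_{l=0}^k\frac1{l!}\mathcal L(P^lV^{(l)})\notag\\
&\qquad\qquad+\xi^{1-\beta}\mathcal L(R_\xi V^{(1)})+O(H\xi^{-\beta}). \label{taylor}
\end{align}

$\bullet$ \textit{Iteration.} Suppose that $f_j=0$ for $j<J$. By \eqref{ratio} and \eqref{Vbound}, we have $\mathcal N(f)\leq C\langle f\rangle_0$ and $\langle\partial_S^lV(S)\rangle_q\leq Ce^{C|S|}\langle f\rangle_q$. Since $V^{(0)}=f$, \eqref{green} and \eqref{taylor} give
\[
|\mathcal L(f)|\leq\sum_{l=1}^k|\mathcal L(P^lV^{(l)})|+C\xi^{1-\beta}\langle f\rangle_{q_0}.
\]
Each $P^lV^{(l)}$ is a series of the same kind, and $\langle P^lV^{(l)}\rangle_q\leq C\xi^{-1}\langle f\rangle_{q+k^2}$. We apply the inequality $k$ times and use $\xi^{-k}\leq\xi^{1-\beta}$. With $q_1:=q_0+k^3$, this yields
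\begin{align}
|\mathcal L(f)|\leq C\xi^{1-\beta}\langle f\rangle_{q_1}. \label{gap}
\end{align}
Neither side depends on the $f_j$ with $j<J$, so \eqref{gap} holds for every series of test functions.

Take $f=z^J\phi\gamma_N$. Then $\int\phi\gamma_N\mu_J=O(\xi^{1-\beta})$. For $|Y|\leq r\xi$, we have $\mu_J(Y)=\mu(Y/\xi)e^{O(|Y|^2/\xi)}$, and $-\log\gamma_N$ is comparable to $|Y|^2/(r\xi)$. For $r$ small, it follows that $\gamma_N\mu_J=\mu(Y/\xi)e^{-E}$ with $0\leq E\leq C|Y|^2/\xi$. Hence
\begin{align}
|\gamma_N(Y)\mu_J(Y)-\mu(Y/\xi)|\leq C|Y|^2/\xi. \label{compare}
\end{align}
This also holds for $|Y|>r\xi$, because $|\mu|\leq1$. Since $\beta>2$, \eqref{key1} follows.

\subsection{Proof of \eqref{key2}}

We keep the notation of Section~\ref{secB}, with $\xi=\xi_*$. To detect $R_\xi$ in \eqref{taylor}, we need a series whose Dirichlet data vanish at the indices near $J$, and whose Neumann data vanish there except at $J$. This requires indices below $J$, which is where $J\geq1$ and the concavity of the barrier are used.

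$\bullet$ \textit{The weights below $J$.} The definition of $\xi_*$ gives $\log\xi\leq5Ae^{A/(J+1)}\log M$. Recall that $J+1\leq4M$. For $1\leq i\leq J$, we get
\begin{align*}
\tau_i-\tau_{J+1}&\geq A\,\frac{J+1-i}{J+1}\Big(1+\frac{Ae^{A/(J+1)}\log M}{J+1}\Big)\\
&\geq A\,\frac{J+1-i}{J+1}\Big(1+\frac{\log\xi}{10J}\Big).
\end{align*}
For $j<J$ we have $\log\omega_j=2\sum_{i=j+1}^J(\sqrt A-\tau_i+\tau_{J+1})$. With $d:=J-j$, this gives
\[
\log\omega_j\leq2\sqrt A\,d-\frac{Ad^2}{J^2}\Big(J+\frac{\log\xi}{10}\Big).
\]
Let $\varepsilon_0:=1/(4k+4)$. We conclude that
\begin{align}
\omega_j&\leq e^J&&\text{if }j<J, \label{w1}\\
\omega_j&\leq e^{-cAJ}\xi^{-\beta}&&\text{if }j\leq(1-\varepsilon_0)J. \label{w2}
\end{align}

$\bullet$ \textit{The test series.} Let $F$ be given by Lemma~\ref{lem_pade}, let $\kappa_0:=\kappa(\eta,0)$, and set
\[
f:=\kappa_0^{2J-1}F(z/\kappa_0^2)\,(\phi\gamma_N),\qquad g:=-\kappa f.
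\]
The series $f$ involves only indices $j<3J/4$. Since $\kappa=\kappa_0\sqrt{1-z/\kappa_0^2}$ as a power series, we have
\[
g=g^-+z^J\phi\gamma_N+g^+,
\]
where $g^-$ involves only indices $j<3J/4$, and $g^+$ only indices $j>5J/4$.

From now on, $q:=q_1+k^2$. Lemma~\ref{lem_test} gives $|f_j|_q+|g_j|_q\leq C^{J+j}$. If $j>5J/4$, then $J+j\leq9(j-J)$. So \eqref{ratio} gives
\begin{align}
\langle g^+\rangle_q\leq\sum_{i\geq1}(C^9e^{-2\sqrt A})^i\leq e^{-\sqrt A}. \label{gplus}
\end{align}
By \eqref{ratio} and \eqref{w1}, $\mathcal N(f)\leq C^J\leq e^{CM}$. The right-hand side of \eqref{green} is therefore $O(\xi^{-\beta})$.

$\bullet$ \textit{The effect of the low coefficients.} Write $V=V^-+V^+$, where
\begin{align*}
V^-&:=\cosh(S\kappa)f+\kappa^{-1}\sinh(S\kappa)\,g^-,\\
V^+&:=\kappa^{-1}\sinh(S\kappa)\,(z^J\phi\gamma_N+g^+).
\end{align*}
The series $V^+$ involves only indices $j\geq J$. As in Section~\ref{secB}, $\langle\partial_S^lV^+\rangle_q\leq Ce^{C|S|}$ for $l\leq k+1$.

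The symbols $\cosh(S\kappa)$ and $\kappa^{-1}\sinh(S\kappa)$ are entire in $z$. Cauchy's estimate on the circle $|z|=1/\varepsilon$, with $0<\varepsilon\leq1/2$, gives
\begin{align}
|\partial_S^lV_j^-|_q\leq C_\varepsilon e^{C_\varepsilon|S|}\,C^J\varepsilon^{j-3J/4} \label{Vminus}
\end{align}
for $j\geq3J/4$ and $l\leq k+1$, where $C$ does not depend on $\varepsilon$. We fix $\varepsilon$ so that $Ce\,\varepsilon^{1/8}\leq1/2$. This choice is independent of $r$ and $A$. Since $\omega_j\leq1$ for $j\geq J$, we obtain
\begin{align}
\langle\partial_S^lV(S)\rangle_q\leq Ce^{C|S|},\qquad l\leq k+1. \label{Vall}
\end{align}

For $j<J$ we have $V_j=V_j^-$, and we distinguish two ranges. The indices $j\leq(1-\varepsilon_0)J$ contribute at most $C^Je^{-cAJ}\xi^{-\beta}$ to the sum in \eqref{green}, by \eqref{Vbound} and \eqref{w2}.

If $(1-\varepsilon_0)J<j<J$, then $J>4k+4$ and $j-3J/4>J/8$. In each of the two entire symbols, the coefficient of $z^i$ is divisible by $S^{2i}$. Only the coefficients with $i>J/8$ enter $V_j$, so $V_j$ is divisible by $S^{k+1}$. Taylor's formula, \eqref{Vminus} with $l=k+1$, and \eqref{w1} give
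\[
\omega_j|V_j(\cdot,S)|_q\leq C2^{-J}|S|^{k+1}e^{C|S|}.
\]
By \eqref{Psi}, these indices contribute at most $CJ2^{-J}\xi^{-k-1}$. In total, the indices $j<J$ contribute $O(\xi^{-\beta})$ to the sum in \eqref{green}.

$\bullet$ \textit{Conclusion.} We have shown that the left-hand side of \eqref{taylor} is $O(\xi^{-\beta})$, and \eqref{Vall} allows us to take $H=C$. The term $l=0$ vanishes, because $f_j=0$ for $j\geq J$. The terms $1\leq l\leq k$ are $O(\xi^{-\beta})$, by \eqref{gap}, \eqref{Vall}, and the bound on the coefficients of $P$. Since $V^{(1)}=g$, we are left with $\mathcal L(R_\xi g)=O(1/\xi)$. By \eqref{gplus},
\[
\Big|\int R_\xi\,\phi\,\gamma_N\mu_J\,dY\Big|\leq C\xi^{-1}+Ce^{-\sqrt A}.
\]
Together with \eqref{compare} and $\xi\geq e^A$, this proves \eqref{key2}. The proof of Theorem~\ref{thm_main} is complete.

\subsection{Proof of Theorem \ref{thm_ctrl}}

Suppose that \eqref{kalman} fails for some $i$. By the Hautus test, $G_i$ has a left eigenvector that annihilates $DB$. By \eqref{modes}, the corresponding component of $u_i$ is a fixed exponential times its initial value, whatever the input. This proves the last assertion.

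Now assume \eqref{kalman}. We write $\mathsf K$ for any factor of the form $e^{C\sqrt\sigma}$. Note that $\Lambda$ is comparable to $\sigma$, and that $\|\mathcal A_\sigma\|\leq C\Lambda$.

$\bullet$ \textit{The Gramian.} Let $\mathcal K_i$ be the matrix in \eqref{kalman}. The determinant of $\mathcal K_i\mathcal K_i^\top$ is a fixed polynomial evaluated at $\lambda_i$. It is positive for every $i$, hence bounded below. Thus $\mathcal K_i\mathcal K_i^\top\geq c\Lambda^{-C}I$ for $\lambda_i\leq\Lambda$.

For $a\in\R^p$, let $y(t):=(DB)^\top e^{-tG_i^\top/\Lambda}a$. By the Cayley--Hamilton theorem, $y$ solves a monic differential equation of order $p$ with uniformly bounded scalar coefficients. By compactness,
\[
\int_0^1|y|^2dt\geq c\sum_{l<p}|y^{(l)}(0)|^2\geq c\Lambda^{-C}|a|^2.
\]
For $\phi=\sum\phi_i\varphi_i\in E_\Lambda^p$, we apply Theorem~\ref{thm_main} at each time, on the patch where $\chi=1$. This gives
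\begin{align*}
\langle\mathcal Q\phi,\phi\rangle&\geq\mathsf K^{-1}\sum_i\int_0^{1/\Lambda}|(DB)^\top e^{-tG_i^\top}\phi_i|^2dt\\
&\geq\mathsf K^{-1}\|\phi\|^2.
\end{align*}
Also $\|\mathcal Q\|\leq\mathsf K$.

$\bullet$ \textit{The slow modes.} By \eqref{modes}, $U:=\Pi_\Lambda u$ satisfies $\dot U=\mathcal AU-\mathcal T^*v$. Differentiating the integrand of $\mathcal Q$ shows that $\mathcal A_\sigma\mathcal Q+\mathcal Q\mathcal A_\sigma^*\leq\mathcal T^*\chi\mathcal T$. Hence $e^{4\sigma t}\langle\mathcal Q^{-1}U,U\rangle$ is nonincreasing under \eqref{feedback}. So $U$, $\dot U$ and $\ddot U$ are bounded by $\mathsf Ke^{-2\sigma t}\|u_o\|$.

Since $\partial\Omega$ is $\mathcal C^3$, we have $\|w\|_{H^3(\Omega)}\leq C\Lambda^{3/2}\|w\|$ on $E_\Lambda$. The same bound therefore holds for $v$, $\dot v$, $\ddot v$ in $H^{3/2}(\partial\Omega)$. It also holds in $H^2(\Omega)$ for $\zeta$, $\dot\zeta$, $\ddot\zeta$, where $\zeta$ is the harmonic extension of $Bv$.

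$\bullet$ \textit{The remaining modes.} The function $\tilde u:=(I-\Pi_\Lambda)(u-\zeta)$ solves
\[
\partial_t\tilde u=\mathcal A\tilde u+(I-\Pi_\Lambda)(G\zeta-\dot\zeta).
\]
By the choice of $\Lambda$, $\|e^{t\mathcal A}(I-\Pi_\Lambda)\|\leq e^{-2\sigma t}$. Duhamel's formula and $(1+t)e^{-2\sigma t}\leq e^{-\sigma t}$ give \eqref{L2}.

For \eqref{H2}, we use the time-derivative argument of \cite{OBMBS}. For compatible data, $\tilde u(0)$ lies in the domain of $\mathcal A$, with $\|\mathcal A\tilde u(0)\|\leq\mathsf K\|u_o\|_{H^2(\Omega)}$. Duhamel's formula for the differentiated equation gives $\|\partial_tu(t)\|\leq\mathsf Ke^{-\sigma t}\|u_o\|_{H^2(\Omega)}$. Now \eqref{H2} follows from $\Delta u=D^{-1}(\partial_tu-Gu)$ and
\[
\|u\|_{H^2(\Omega)}\leq C\big(\|\Delta u\|+\|Bv\|_{H^{3/2}(\partial\Omega)}\big).
\]
The Sobolev embedding gives the max-norm bound for $n\leq3$, after increasing $C$.

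$\bullet$ \textit{Null controllability.} We switch between feedbacks of increasing rates, as in \cite{CN}. Let $C$ be the constant in \eqref{L2}. Split $[0,T)$ into consecutive intervals of lengths $2^{-l}T$, $l\geq1$. On the $l$-th interval, apply \eqref{feedback} with $\sqrt\sigma=4C2^l/T$. This multiplies $\|u\|$ by at most $e^{-12C^22^l/T}$. Hence, throughout the $l$-th interval,
\[
\|u(t)\|+\|v(t)\|_{L^2(\Gamma)}\leq e^{8C^2(3-2^l)/T}\|u_o\|.
\]
This proves (ii), with a larger constant.

\section{Sharpness and an Example}\label{sec5}

The exponent in \eqref{main} cannot be lowered, and the hypothesis on $\Gamma$ cannot be dropped.

\begin{proposition}
Let $\Gamma\subset\partial\Omega$ be open. There is $c>0$ such that, for every large $\Lambda$, some nonzero $w\in E_\Lambda$ satisfies
\[
\|\dn w\|_{L^2(\Gamma)}\leq e^{-c\Lambda^a}\|w\|
\]
with $a=1/2$. If $\bar\Gamma$ lies in a real-analytic open part of $\partial\Omega$, this holds with $a=n/(2n-2)>1/2$.
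\end{proposition}

\textit{Proof.} Take $0\leq f\in\mathcal C_c^\infty(\Omega)$, $f\neq0$, and $0<d<\mathrm{dist}(\mathrm{supp}f,\partial\Omega)$. Let $l:=\lfloor d\sqrt\Lambda/e\rfloor$ and $g:=\sinc^l(d\sqrt{-\Delta}/l)f$. By finite speed of propagation for the wave equation, $g$ vanishes near $\partial\Omega$. For $w:=\Pi_\Lambda g$, we thus have
\[
\|\dn w\|_{L^2(\partial\Omega)}\leq C\|\Delta(g-w)\|\leq Ce^{-l}\|\Delta f\|.
\]
Moreover, $\int w\varphi_1\to\int f\varphi_1\neq0$ as $\Lambda\to\infty$. This proves the first assertion.

In the analytic case, apply the boundary estimates of \cite{MN} to $\cosh(s\sqrt{-\Delta})w$, which is harmonic in $\Omega\times(-1,1)$ and vanishes on the lateral boundary. They give finitely many analytic charts of $\partial\Omega$, in which $\dn w$ extends holomorphically to fixed polydiscs with bound $Ce^{\sqrt\Lambda}\|w\|$. We may assume that the concentric polydiscs of one third the radius cover $\bar\Gamma$.

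Require $\dn w$ to vanish to order $l$ at each center. This imposes at most $Cl^{n-1}$ linear conditions and gives $\|\dn w\|_{L^2(\Gamma)}\leq C2^{-l}e^{\sqrt\Lambda}\|w\|$. By Weyl's law, $\dim E_\Lambda\geq c\Lambda^{n/2}$, so a nonzero solution exists with $l\geq c\Lambda^{n/(2n-2)}$. \hfill$\square$

As an example, let $\Omega$ be any bounded connected $\mathcal C^3$ domain such that $\Gamma$ contains a piece of the graph of $\varepsilon\sum_{i\geq0}2^{-7i/2}\cos(2^iy_1)$, $\varepsilon\neq0$. Consider two species with $D=\mathrm{diag}(d_1,d_2)$, $d_1,d_2>0$, and actuate only the first, so that $B=(1,0)^\top$. The determinant of the matrix in \eqref{kalman} is $d_1^2G_{21}$. Theorem~\ref{thm_ctrl} therefore applies whenever $G_{21}\neq0$, whatever the ratio $d_1/d_2$. This covers every linearized two-species system with a Turing instability.

\section{Conclusion and Perspectives}

We proved the Lebeau--Robbiano inequality, with its optimal exponent, for normal derivatives on every $\beta$-rough patch. Such patches form an open dense class among $\mathcal C^\beta$ graphs, for each noninteger $\beta>2$. On $\mathcal C^3$ domains actuated through such a patch, rapid $H^2$ stabilization and null controllability of constant-coefficient systems reduce to a rank condition on each mode.

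Several questions remain. The constant in \eqref{main} comes from a compactness argument, and a numerical design would need its dependence on the amplitude of the roughness. The proof does not cover $\mathcal C^\infty$ patches that are not analytic, or patches below $\mathcal C^2$. Operators with variable coefficients would require different test functions.

\appendix

\subsection{Proof of Lemma \ref{lem_mom}}

Iterating the $W^{2,q}$ estimates for the Dirichlet problem \cite[Ch.~9]{GT} and the Sobolev embeddings gives $\|W_j\|_{\mathcal C^{3/2}}\leq C\Lambda^{n+1+j}$. This implies \eqref{upper} for $C_0$ large.

The function $H(x,s):=\sum_jW_j(x)s^{2j}/(2j)!$ is harmonic in $\Omega\times(-1,1)$. It vanishes on the lateral boundary, and its $L^2$ norm is at most $2e^{\sqrt\Lambda}$. Let $\epsilon:=\sup_{\Gamma_0\times(-1,1)}|\dn H|$. Fix a ball $\mathcal B'$ centered on $\{s=0\}$ and compactly contained in the cylinder. The interior stability estimate for the Cauchy problem \cite[Thm.~1.7]{ARRV} gives $C$ and $\delta\in(0,1)$ such that
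\[
\|H\|_{L^2(\mathcal B')}\leq C\epsilon^\delta(2e^{\sqrt\Lambda}+\epsilon)^{1-\delta}.
\]
By the mean value property, the left-hand side controls $\|w\|_{L^2(\Omega_0)}$ for a smaller ball $\Omega_0\subset\Omega$. Inequality \eqref{LRineq} holds on bounded $\mathcal C^1$ domains \cite[Thm.~3]{AEWZ}. Hence $\epsilon\geq e^{-C_1\sqrt\Lambda}$.

Since $\sum_j(4\Lambda)^j/(2j)!\leq e^{2\sqrt\Lambda}$, some $j$ satisfies
\[
(4\Lambda)^{-j}\sup_{\Gamma_0}|m_j|\geq e^{-(C_1+2)\sqrt\Lambda}.
\]
The left-hand side is at most $C\Lambda^{n+1}4^{-j}$, so $j\leq C_2\sqrt\Lambda$. We obtain \eqref{lower} once $C_0\geq C_2$ and $C_0\geq C_1+2+2C_2\log C_0$.

\subsection{Proof of Lemma \ref{lem_rough}}

For (i), a perturbation of $\mathcal C^\beta$ norm $\varepsilon$ changes the left-hand side of \eqref{rough} by at most $C\varepsilon\ell^\beta$. This proves openness.

For density we use the saturation argument of Jaffard \cite{Jaffard}. Extend $h$ to $\mathcal C^\beta(\R^{n-1})$. Expand it in a basis of compactly supported orthogonal $\mathcal C^{k+1}$ wavelets, normalized in $L^\infty$, whose moments vanish up to order $k$. The $\mathcal C^\beta$ norm is equivalent to the supremum of the coefficients, those at scale $2^{-i}$ being weighted by $2^{i\beta}$ \cite[Ch.~6]{Meyer}. Replace each wavelet coefficient of modulus less than $\varepsilon2^{-i\beta}$ by $\varepsilon2^{-i\beta}$. This moves $h$ by at most $C\varepsilon$. Every small ball of radius $\ell$ contains the support of a wavelet of scale comparable to $\ell$, and integrating against that wavelet gives \eqref{rough}.

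For (ii), the series $h_1:=\sum_i2^{-i\beta}\cos(2^iy_1)$ is a classical $\mathcal C^\beta$ function. Take $\phi$ on $\R$ with $\hat\phi\in\mathcal C_c^\infty((1/2,2))$ and $\hat\phi(1)\neq0$. Then, with $c>0$ independent of $y_0$ and $i$,
\[
\Big|\int_\R\phi(t)\,(h_1-\mathcal P_{y_0}h_1)(y_0+2^{-i}te_1)\,dt\Big|=c\,2^{-i\beta}.
\]
The Taylor remainder is at most $C2^{-i\beta}|t|^\beta$, so the range $|t|\geq L$ contributes at most half of this value for a fixed large $L$. This gives \eqref{rough} for $h_1$. The function $h_0$ contributes only $O(\ell^{k+1})$.

For (iii), the implicit function theorem gives $\psi$ and its bound. Let $x_0=(y_0,h(y_0))$ in the original coordinates, and let $\mathcal S$ be the graph of $\mathcal P_{y_0}h$. In the new coordinates, $\mathcal S$ is locally the graph of a function $\tilde\psi$ that is uniformly bounded in $\mathcal C^{k+1}$. At a point of $\partial\Omega$ near $x_0$, both $|h-\mathcal P_{y_0}h|$ and $|\psi-\tilde\psi|$ are comparable to the distance to $\mathcal S$. Hence $\psi-\tilde\psi=O(|y|^\beta)$, so that $\tilde\psi=\mathcal P_0\psi+O(|y|^{k+1})$. Thus \eqref{rough} passes from $h$ to $\psi$ for small $\ell$.

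\subsection{Proof of Lemma \ref{lem_pade}}

Let $J':=\lfloor J/4\rfloor$ and $d:=J-J'$. Then $2J'\leq d-1<3J/4$. We look for $F=\sum_{i=0}^{2J'}a_iz^{d-1-i}$. The beta integral gives, for $i\geq0$,
\[
[z^{i+1}]\sqrt{1-z}=-\frac1\pi\int_0^1t^i\sqrt{\frac{1-t}{t}}\,dt.
\]
The conditions at $j=d+l$, $0\leq l\leq2J'$, therefore read
\[
\sum_{i=0}^{2J'}a_i\int_0^1t^{i+l}\sqrt{\frac{1-t}{t}}\,dt=\pi\delta_{lJ'}.
\]
The matrix of this system is the Gram matrix of $1,t,\ldots,t^{2J'}$ for a weight that is at least $1$ on $(0,1/2)$. Expanding in Legendre polynomials shows that a polynomial of degree at most $J$ has coefficients bounded by $C^J$ times its $L^2(0,1/2)$ norm. The inverse of the Gram matrix therefore has norm at most $C^J$, for a larger $C$.

\subsection{Proof of Lemma \ref{lem_test}}

For (i), we use $|Y^\alpha f(Y)|\leq\|\partial^\alpha\hat f\|_{L^1}$ to get
\[
(1+|Y|)^q|f(Y)|\sum_{i\leq N}c_i|Y|^i/i!\leq C|f|_q.
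\]
With $t:=\varrho^2|Y|^2/N\leq N$, the sum equals $\sum_{i\leq N}(t^i/i!)^{1/2}$. This is at least $(1+t/N)^{N/2}\geq e^{t/4}$.

The first part of (ii) is immediate. For the second, note that $c_{i+l}\leq\varrho^lc_i$ when $i+l\leq N$. By Leibniz' rule, it suffices to bound $\sum_\alpha\varrho^{|\alpha|}\sup_{\mathcal O}|\partial^{\alpha+\alpha'}a|/\alpha!$ for $|\alpha'|\leq q$. Cauchy's estimates on polydiscs of radius $4\varrho$ bound it by $C\sup_{\mathcal O^*}|a|$.

For (iii), the Fourier transform of $\gamma_N$ is supported in $\{|\eta|\leq1/K\}$, so $f:=\phi\gamma_N$ is a test function. Let $t:=|Y|^2/(3n^2K^2N)$. The inequality $|\sinc x|\leq(1+x^2/3)^{-1/2}$ gives $|\gamma_N|\leq(1+t/N)^{-N/2}$. For $1\leq i\leq N$, we have $(1+t/N)^N\geq(t/i)^i$. Since $\mathcal O$ is bounded, we obtain, for $|\alpha|=i\leq N$ and $|\alpha'|\leq q$,
\[
\|\partial^{\alpha+\alpha'}\hat f\|_{L^1}\leq C\|Y^{\alpha+\alpha'}f\|_{L^1}\leq C_{\phi,q}(3n^2K^2Ni)^{i/2}.
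\]
Using $\sum_{|\alpha|=i}1/\alpha!\leq n^i/i!$ and $i^i\leq e^ii!$, we conclude that $|f|_q\leq C_{\phi,q}\sum_i(3n^2K\varrho)^i$. This series converges for small $\varrho$.

\end{document}
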